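\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Ft}{\overline{\F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PT}{P_T}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Reversing Concept Drift --\\ A Short Proof by Running the Network Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the distribution of a data stream changes, an operator wants to know
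which features must be controlled to undo the change. The main theorem of
Komnick, Lammers, Hammer, Vaquet, and Hinder answers this question in terms of
a causal graph in which time is a node. We give a short proof of all four
parts of that theorem, under the same assumptions, from one construction:
sample the network twice, and let the second run copy some values from the
first. The proof integrates a single identity and needs neither Markov
boundaries nor the global Markov property. A few more lines determine all
drift-reversing sets and show that the one found by Komnick et al.\ is the
smallest.

\medskip\noindent\textbf{Keywords:} Concept Drift $\cdot$ Causal Explanations
$\cdot$ Bayes Networks $\cdot$ Coupling.
\end{abstract}

\section{Introduction}

Monitored systems rarely stay the same for long. Sensors age, demand shifts,
and the distribution of the collected data moves with them. A drift detector
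reports that this has happened, but it does not tell the operator what to do.
For that, one has to know how the system responds to interventions.

Komnick et al.~\cite{komnick} formalize this task. They call a set of features
\emph{drift-reversing} if controlling it has the same effect on the data as
setting the clock. Their main theorem \cite[Theorem~2]{komnick} concerns a
faithful causal graph with a node for time. It says that this node has no
parents, that it has children exactly when there is drift, that every
drift-reversing set contains these children, and that the children and their
ancestors other than time form a drift-reversing set. The original proof uses
a different argument for each claim.

In this work, we derive all four claims from one observation. Run the network
once, and then run it again while holding some features at their values from
the first run. These features are drift-reversing exactly if the \emph{new}
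data and the \emph{old} time stamp together look like an ordinary sample, and
the new time stamp is independent of them. Each claim then follows by checking
which values the second run has read.

We first recall concept drift (\cref{sec:drift}), discuss earlier work
(\cref{sec:related}), and fix the causal notions (\cref{sec:causality}).
\Cref{sec:main} contains the construction, the theorem, and a refinement. We
then compare the two proofs (\cref{sec:comparison}) and conclude
(\cref{sec:conclusion}). Complete proofs are in Appendix~\ref{app:proofs}.

\section*{Notation}

Let $\F$ be a finite set of features, $\X=\mathbb{R}^{\F}$ the data space, and
$\T$ the time domain. Time is an extra feature $\tau$, and
$\Ft=\F\sqcup\{\tau\}$. A sample is a pair $(X,T)\in\X\times\T$. We put
$X_\tau=T$ and denote the coordinates in $S\subseteq\Ft$ by $X_S$. Whenever a
set $F\subseteq\F$ is fixed, $R=\F\setminus F$ denotes the remaining data
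features. As in~\cite{komnick}, all spaces are standard Borel. Their
$\sigma$-algebras are thus countably generated, so in an almost-everywhere
identity of kernels it does not matter whether the null set may depend on the
test set. No densities are assumed.

\section{Concept Drift}\label{sec:drift}

We use the statistical model of drift from~\cite{dawidd}, in which the time of
an observation is itself random.

\begin{definition}\label{def:drift}
A \emph{distribution process} $(\PT,\D_t)$ consists of a probability measure
$\PT$ on $\T$ and a Markov kernel $\D_t$ from $\T$ to $\X$. Its \emph{holistic
distribution} is the law $P$ on $\X\times\T$ with
$P(A\times W)=\int_W\D_t(A)\dd\PT(t)$. The process has \emph{drift} if $X$ and
$T$ are dependent for $(X,T)\sim P$.
\end{definition}

Equivalently, the pairs $(s,t)$ with $\D_s\neq\D_t$ have positive
$\PT^2$-measure~\cite{dawidd}. Both forms serve as the definition
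in~\cite{komnick}.

\section{Related Work}\label{sec:related}

Several lines of work describe changing distributions causally. Huang et
al.~\cite{huang} add a time or domain index to the graph and identify the
changing mechanisms as its neighbours. Budhathoki et al.~\cite{budhathoki}
attribute a change of distribution to individual mechanisms, and Barboza et
al.~\cite{barboza} classify drift by its causal origin.

The closest work is~\cite{komnick}, which contains the only earlier proof of
\cref{thm:main} that we know. The setting and the statement are due to its
authors. We also keep two ideas from their proof: part~3 goes through the
independence $X_f\indep T\mid X_F$, and part~4 rests on closure under parents.

Doubling a network is an established device. Balke and Pearl~\cite{balke}
evaluate counterfactuals in twin networks that share their noise variables.
Dawid and Musio~\cite{dawid} describe a stochastic version in which chosen
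variables are shared and the others are duplicated, and our construction is of
this kind. Janzing et al.~\cite{janzing} feed independent copies into cut
edges to measure causal strength. Our contribution is to express drift
reversal in such a doubled network, and to derive the short proof and
\cref{thm:all} from this.

\section{Computational Causality}\label{sec:causality}

A \emph{Bayes network} $(G,P_f)$ on $\Ft$ is a directed acyclic graph $G$ with
a Markov kernel $P_f(\cdot\mid x_{\pa(f)})$ at every node~\cite{pearl}. To
\emph{run} it, we visit the nodes in a topological order and draw each value
from its kernel, given the values of its parents. The result has the product
law $P_G=\prod_f P_f$, which by Fubini's theorem is the same for every
topological order. In a run under $\Do(X_S=x)$, the nodes in $S$ are set to
$x$ and only the others are drawn. Their law is
$P_G(\cdot\mid\Do(X_S=x))$. The following notions from~\cite{komnick} link the
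network to the system it describes.

\begin{definition}\label{def:model}
An \emph{experiment with intervention} $E$ assigns to each $S\subseteq\Ft$ a
Markov kernel $E_S(x,\cdot)$ from the values on $S$ to the values on
$\Ft\setminus S$. In particular, $E_\emptyset$ is a law on $\X\times\T$.
\begin{enumerate}
\item The network is a \emph{causal model} of $E$ if
$E_S(x,\cdot)=P_G(\cdot\mid\Do(X_S=x))$ for every $S$ and almost every $x$
with respect to the law of $X_S$ under $E_\emptyset$.
\item Time is \emph{causeless} if $E_\tau(t,\cdot):=E_{\{\tau\}}(t,\cdot)$ is
a conditional law of $X$ given $T=t$ under $E_\emptyset$.
\end{enumerate}
\end{definition}

As usual, $Y\indep Z\mid U$ means that the conditional law of $Y$ given
$(Z,U)$ can be chosen to depend on $U$ alone
(cf.~\cite[Chapter~6]{kallenberg}). This is a property of the joint law of
$(Y,Z,U)$. The network is \emph{faithful} if every conditional independence in
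$P_G$ corresponds to a $d$-separation in $G$. The two ends of an edge are
never $d$-separated, so in a faithful network, for distinct nodes $f,g$ and
$S\subseteq\Ft\setminus\{f,g\}$,
\begin{equation}\label{eq:faithful}
X_f\indep X_g\mid X_S
\quad\Longrightarrow\quad
\text{no edge joins $f$ and $g$.}
\end{equation}
This consequence, known as adjacency-faithfulness~\cite{ramsey}, is all we
will use.

\section{Reversing Drift by a Second Run}\label{sec:main}

We proceed in three steps: 1)~we restate drift reversal as a property of two
runs of the network, 2)~we read off the main theorem, and 3)~we determine all
drift-reversing sets.

\subsection{Two Runs of a Causal Model}

Throughout, we work in the setup of~\cite{komnick}: $(\PT,\D_t)$ is a
distribution process with holistic distribution $P$, $E$ is an experiment with
intervention with $E_\emptyset=P$ in which time is causeless, and $(G,P_f)$ is
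a causal model of $E$. In particular, $P_G=P$.

\begin{definition}[Drift-Reversing Set~\cite{komnick}]\label{def:reversing}
A set $F\subseteq\F$ is \emph{drift-reversing} if, for all measurable
$A\subseteq\mathbb{R}^R$, $B\subseteq\mathbb{R}^F$, $W\subseteq\T$ and
$\PT$-almost every $t$,
\begin{equation}\label{eq:reversing}
\int_B E_F(x,A\times W)\dd\D_t(X_F=x)=E_\tau(t,A\times B)\,\PT(W).
\end{equation}
\end{definition}

The left-hand side takes the values on $F$ from one sample and imposes them on
a new experiment. We give this procedure a name.

\begin{definition}[Rerun]\label{def:rerun}
The \emph{rerun on $S\subseteq\Ft$} consists of two runs of the network. The
first is an ordinary run and yields $(X,T)\sim P$. The second yields
$(X',T')$: it copies $X'_S=X_S$ and then draws the other nodes in a
topological order. Given the first run and all earlier draws, each such
$X'_f$ has law $P_f(\cdot\mid X'_{\pa(f)})$.
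\end{definition}

\Cref{fig:rerun} shows two examples. Both the assumption on time and drift
reversal now become statements about the mixed pair $(X',T)$ of new data and
old time.

\begin{lemma}\label{lem:rerun}
In the above setup, the following hold.
\begin{enumerate}
\item[(a)] The rerun on $\{\tau\}$ satisfies $(X',T)\sim P$.
\item[(b)] A set $F\subseteq\F$ is drift-reversing if and only if the rerun on
$F$ satisfies $\bigl((X',T),T'\bigr)\sim P\otimes\PT$.
\end{enumerate}
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=7mm,inner sep=0pt},
                    c/.style={v,fill=black!15}]
\begin{scope}
  \node[v] (T)  at (0,1.3)   {$T$};
  \node[v] (g)  at (0,0)     {$g$};
  \node[c] (s)  at (1.6,1.3) {$s$};
  \node[c] (w)  at (1.6,0)   {$w$};
  \node[v] (T2) at (3.2,1.3) {$T'$};
  \node[v] (g2) at (3.2,0)   {$g'$};
  \draw[->] (T)--(s); \draw[->] (w)--(s);
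  \draw[->] (s)--(g); \draw[->] (w)--(g);
  \draw[->] (s)--(g2); \draw[->] (w)--(g2);
  \node at (1.6,-0.8) {(A)};
\end{scope}
\begin{scope}[xshift=6cm]
  \node[v] (T)  at (0,1.3)   {$T$};
  \node[v] (w)  at (0,0)     {$w$};
  \node[v] (g)  at (1.3,0)   {$g$};
  \node[c] (s)  at (1.9,1.3) {$s$};
  \node[v] (g2) at (2.5,0)   {$g'$};
  \node[v] (w2) at (3.8,0)   {$w'$};
  \node[v] (T2) at (3.8,1.3) {$T'$};
  \draw[->] (T)--(s); \draw[->] (w)--(s);
  \draw[->] (s)--(g); \draw[->] (w)--(g);
  \draw[->] (s)--(g2); \draw[->] (w2)--(g2);
  \node at (1.9,-0.8) {(B)};
\end{scope}
\end{tikzpicture}
\caption{Reruns in the example of~\cite{komnick}, with sprinkler $s$, weather
$w$, and ground $g$. Copied nodes are shaded. (A)~On $\{s,w\}$, the new ground
is drawn just like the old one, and $T'$ is isolated. (B)~On $\{s\}$, the new
weather is independent of the sprinkler, unlike the old weather.}
\label{fig:rerun}
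\end{figure}

\subsection{The Main Theorem}

Whenever $(X',T)\sim P$, every independence that is built into $(X',T)$ also
holds for the real data, and by~\eqref{eq:faithful} it excludes an edge. This
gives parts~1 and~3 of the following theorem. Part~4 holds because the second
run repeats the last stage of the first, and part~2 reduces to the case
$F=\emptyset$.

\begin{theorem}[{Komnick et al.~\cite[Theorem~2]{komnick}}]\label{thm:main}
Let $(\PT,\D_t)$ be a distribution process, and let $E$ be an experiment with
intervention such that $E_\emptyset$ is the holistic distribution and time is
causeless. If $(G,P_f)$ is a faithful causal model of $E$, then:
\begin{enumerate}
\item $\tau$ has no parents in $G$.
\item $\tau$ has a child if and only if $\D_t$ has drift.
\item Each child of $\tau$ belongs to every drift-reversing set.
\item The set $F_*$ formed by the children of $\tau$ and all their ancestors
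other than $\tau$ is drift-reversing.
\end{enumerate}
\end{theorem}

The proof applies \eqref{eq:faithful} only to pairs of nodes that include
$\tau$, so this much faithfulness already suffices.

\subsection{A Refined Statement}

Parts~3 and~4 leave open whether distant ancestors really have to be
controlled. Komnick et al.\ raise this point and explain why the weather is
needed in their example. The rerun shows that this is the general situation.
If a feature is copied while one of its parents is redrawn, the edge between
them is lost, as in \cref{fig:rerun}~(B).

\begin{theorem}\label{thm:all}
Under the assumptions of \cref{thm:main}, a set $F\subseteq\F$ is
drift-reversing if and only if
\begin{equation}\label{eq:closed}
\text{$F$ contains the children of $\tau$, and }
\pa(f)\subseteq F\cup\{\tau\}\text{ for all }f\in F.
\end{equation}
In particular, $F_*$ is contained in every drift-reversing set.
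\end{theorem}

Thus, given the true graph, the full intervention returned by
\cite[Algorithm~1]{komnick} cannot be made smaller. To control fewer features,
one needs another kind of intervention, such as the conditional ones also
studied in~\cite{komnick}.

\section{Comparison with the Original Proof}\label{sec:comparison}

We compare with the appendix of the arXiv version of~\cite{komnick}. Both
proofs start by integrating \eqref{eq:reversing} over time. There, the result
is an identity between window distributions, which is then processed further.
Here, it is an equality of joint laws (\cref{lem:rerun}), and no further
integral is needed.

\begin{itemize}
\item \emph{Part 1} is argued there by placing time first in the node order.
That alone does not exclude an edge into $\tau$ whose kernel ignores its
input. The rerun shows where faithfulness enters.
\item \emph{Part 2} relies there on a cited fact about connected components of
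faithful graphs. Here it follows from~\eqref{eq:faithful} and part~4.
\item \emph{Part 3} takes three chains of integral identities and an auxiliary
signed measure there. Here the required independence holds by construction.
\item \emph{Part 4} combines $d$-separation by the Markov boundary with an
exchange of intervention and conditioning there, and the factor $\PT(W)$
in~\eqref{eq:reversing} is left implicit. Here one choice of topological order
gives the whole identity.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We described drift reversal by two runs of a causal model that share the
controlled features. This gives a short proof of the main theorem
of~\cite{komnick} in its full generality, and it identifies all
drift-reversing sets. Like the original, the argument assumes that the
observed features and time form a causal Bayes network. It would be
interesting to see what a second run reveals when some common causes are
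hidden and cannot be copied.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of \cref{lem:rerun}]
The network is a causal model of $E$. So in the rerun on $S$, given the first
run, the redrawn nodes almost surely have law $E_S(X_S,\cdot)$.

(a) For $S=\{\tau\}$, this makes $E_\tau$ the conditional law of $X'$ given
$T$. As time is causeless, it is also the conditional law of $X$ given $T$.

(b) Take $S=F$ and integrate both sides of \eqref{eq:reversing} against $\PT$
over a measurable $V\subseteq\T$. Using $X'_F=X_F$ on the left and
causelessness on the right, we get
\begin{multline*}
\Prob[X'_R\in A,\ X'_F\in B,\ T\in V,\ T'\in W]\\
=\Prob[X_R\in A,\ X_F\in B,\ T\in V]\;\PT(W).
\end{multline*}
This holds for all $V$ if and only if \eqref{eq:reversing} holds for almost
every $t$. Since rectangles determine a law, it holds for all $A,B,V,W$ if and
only if $\bigl((X',T),T'\bigr)\sim P\otimes\PT$.
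\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
We prove part~2 last.

1. Suppose that $p$ is a parent of $\tau$, and rerun on $\{\tau\}$. In a
topological order, $p$ comes before $\tau$ and all its children, so $X'_p$ is
drawn before the copied value $T$ is ever read. Hence $X'_p\indep T$. By
\cref{lem:rerun}(a), $X_p\indep T$, which contradicts~\eqref{eq:faithful}.

3. Let $F$ be drift-reversing, let $f\in R$, and rerun on $F$. The second run
depends on the first only through $X_F=X'_F$, so $X'_f\indep T\mid X'_F$. By
\cref{lem:rerun}(b), $X_f\indep T\mid X_F$. By~\eqref{eq:faithful}, $f$ is not
a child of $\tau$.

4. The set $F=F_*$ satisfies \eqref{eq:closed} by its definition. Together
with part~1, this gives a topological order that lists $\tau$, then $F$, then
$R$. Rerun on $F$, using this order twice. No node of $R$ is a child of
$\tau$, so the first run, having drawn $(T,X_F)$, draws $X_R$ from a kernel
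$K(X_F,\cdot)$, namely the product of the $P_f$ with $f\in R$. The second run
draws $T'\sim\PT$ afresh, never reads it, and draws $X'_R$ from the same
$K(X_F,\cdot)$. Thus $(X',T)$ has the law of $(X,T)$ and is independent of
$T'$. By \cref{lem:rerun}(b), $F$ is drift-reversing.

2. If there is no drift, then $X_f\indep T$ for all $f\in\F$, so $\tau$ has no
child by~\eqref{eq:faithful}. If $\tau$ has no child, then $F_*=\emptyset$ is
drift-reversing by part~4, so the rerun on $\emptyset$ has $(X',T)\sim P$.
This rerun copies nothing, so $X'\indep T$, and there is no drift.
\end{proof}

\begin{proof}[Proof of \cref{thm:all}]
The proof of part~4 used no property of $F$ other than \eqref{eq:closed}, so
this condition is sufficient.

Conversely, let $F$ be drift-reversing. By part~3, it contains the children of
$\tau$. Suppose that some $f\in F$ has a parent $r\in R$. Then
$\tau\notin\pa(r)$ by part~3, and $f\notin\pa(r)$ because $G$ is acyclic. In
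the rerun on $F$, the value $X'_f=X_f$ belongs to the first run. Given that
run and all earlier draws, $X'_r$ has law $P_r(\cdot\mid X'_{\pa(r)})$. Hence
$X'_r\indep X'_f\mid X'_{\pa(r)}$. Only data features occur in this statement,
and $X'$ has the law of $X$ by \cref{lem:rerun}(b). So
$X_r\indep X_f\mid X_{\pa(r)}$, which contradicts~\eqref{eq:faithful}.

Finally, $\tau$ has no parents, so following edges backwards from the children
of $\tau$ shows that every set satisfying \eqref{eq:closed} contains $F_*$.
\end{proof}

\end{document}
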